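\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\YL}{\mathbf{Y}_{LL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vin}{\mathbf{v}^{\mathrm{initial}}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{Feasibility Implies Admissibility for Independently Curtailable Power Injections in Reciprocal Grids with Narrow Voltage Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

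\begin{abstract}
We consider AC grids with one slack bus and any number of constant-power buses, whose injections range over an uncertainty set. The set is feasible if each of its elements has a secured load-flow solution. It is admissible if no continuous trajectory driven by it from the initial state can violate security or meet a singular Jacobian. Feasibility is known not to imply admissibility. We prove that the two coincide when the injections can be curtailed independently, the admittance matrix is symmetric, and the voltage limits are narrow enough. The main estimate covers meshed and multi-phase grids and assumes nothing about angles or loading. If all curtailments of an injection have solutions with voltage magnitudes within a fraction $\delta\le\delta_0$ of the zero-load values, then the injection-weighted impedance matrix has norm at most $C\sqrt\delta$. These solutions are therefore non-singular and unique in the band. The constants $\delta_0$ and $C$ are absolute and the exponent is optimal, but our $\delta_0$ is small and is not computed. One further assumption gives the practical bands $\pm10\%$ and $\pm5\%$. In an arbitrary grid, it suffices that the voltage angles stay within $11^\circ$ and $15^\circ$, respectively, of their zero-load values. In a single-phase radial grid of resistive-inductive lines without shunts, it suffices that each injection is, up to sign, within $59^\circ$ and $70^\circ$, respectively, of the impedance angles on its supply path. Examples show that the main estimate needs independence, symmetry and a narrow band.
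\end{abstract}

\section*{Nomenclature}
\begin{tabular}{ll}
$N$ & Number of $PQ$ nodes\\
$\bv$, $\bs$ & Complex nodal voltages and power injections\\
$\bw$, $\bu$ & Zero-load voltages, and normalized voltages $u_j=v_j/w_j$\\
$\bF$, $\mathbf{J}_\bF$ & Load-flow map and its real Jacobian\\
$\YL$, $\mathbf{Z}$ & Admittance matrix of the $PQ$ nodes, and normalized impedance matrix\\
$\bx\in[0,1]^N$ & Curtailment factors\\
$\lambda(\bs)$, $\xi(\bs)$ & Spectral and row-sum loading indices\\
$\alpha$, $\beta$ & Lower and upper limits on $|u_j|$\\
$\cS$ & Uncertainty set\\
$\jmath$, $\bar{\,\cdot\,}$ & Imaginary unit and complex conjugation
\end{tabular}

\smallskip\noindent
Products, quotients and moduli of vectors are taken entry by entry.

\section{Introduction}
\subsection{Background}
A microgrid controller seldom knows the power injections exactly. It knows a set $\cS$ in which they lie, and it must decide whether this set is safe. The usual requirement in robust operation is \emph{feasibility}: each element of $\cS$ should have a load-flow solution within the security limits \cite{Louca,Lee}.

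Wang, Le Boudec and Paolone \cite{Vcontrol} showed that this requirement is too weak. The existence of a secured solution does not mean that the grid will be in it. Wang, Stai and Le Boudec \cite{Source} therefore asked for \emph{admissibility}: every continuous voltage trajectory from the initial state must remain secured and non-singular while the injections stay in $\cS$. Their test first searches for an auxiliary region on which the load-flow map is non-singular and injective. It then tries to prove that the boundary of the secured part of this region cannot be reached. The auxiliary region is needed because one injection may have several secured solutions. A failure of the test is inconclusive.

The difficulty is visible on one line. Take a slack voltage of $1$, an impedance $z=(2+\jmath\sqrt{21})/5$, and a generator that injects the active power $5t/6$, where $t\in[0,1]$. The load-flow solutions are
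\begin{equation}\label{eq:line}
v_\pm(t)=\frac12\pm\sqrt{\frac14+\frac t3-\frac{7t^2}{12}}+\jmath\,\frac{\sqrt{21}}{6}\,t .
\end{equation}
The magnitude of $v_+(t)$ stays between $0.912$ and $1.092$ (see Section~\ref{sec:ex1}). The whole range of generation is thus feasible for limits of $\pm10\%$. Yet both solutions are secured near $t=1$, and at $t=1$ they merge in a voltage collapse.

One might expect that larger grids can hide such a collapse inside ever narrower limits. For injections that move together, this already happens on a three-phase line (Section~\ref{sec:ex2}). However, uncertainty sets usually have more structure. In \cite{Source} they are Cartesian products of one convex set per bus, and in two of the three numerical examples each factor contains zero. Each device can then be turned down regardless of the others. We ask whether voltage limits that hold under all such curtailments are enough to exclude singular and multiple solutions, in grids of any size.

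\subsection{Main Contributions}
We answer this question affirmatively for narrow limits.

1) In Section~\ref{sec:found}, we derive bounds on the loading of a grid from the mere existence of solutions under curtailment. The solutions are not assumed to lie on a common branch.
\begin{itemize}
\item Theorem~\ref{thm:main} is the main result. It applies to every grid with a symmetric admittance matrix and uses only voltage magnitudes. A band of half-width $\delta\le\delta_0$ forces the spectral loading index to be $O(\sqrt\delta)$. The small constant $\delta_0$ does not depend on the size, topology, impedances or power factors.
\item Theorem~\ref{thm:angle} covers the bands $\pm10\%$ and $\pm5\%$ in arbitrary grids, if the voltage angles deviate by at most $11^\circ$ and $15^\circ$, respectively. It needs only on/off curtailment.
\item Theorem~\ref{thm:radial} covers the same bands without limits on voltage angles, in shunt-free single-phase radial grids with resistive-inductive lines. It restricts the angle between injections and line impedances. For active injections and $\pm5\%$, all ratios $X/R\le2.7$ are allowed.
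\end{itemize}

2) In Section~\ref{sec:adm}, we conclude that, in each of these three settings, a set that is closed under curtailment is admissible if and only if it is feasible. For product sets, the search for an auxiliary region in \cite{Source} can then be replaced by the evaluation of matrix norms, and the resulting criterion is necessary as well as sufficient.

Section~\ref{sec:examples} shows that the hypotheses of Theorem~\ref{thm:main} cannot be dropped and that its exponent is optimal.

\section{Grid Model and Theoretical Foundations}
\subsection{Grid Model}
We use the phasor model of \cite{Source}, with one slack bus and $N$ constant-power nodes. A node is a $PQ$ bus of a single-phase grid, or one phase of a wye-connected $PQ$ bus. The matrix $\YL$ is invertible, and the zero-load voltage vector $\bw$ has no zero entry. The load-flow map is
\[
\bF(\bv)=\diag(\bv)\,\overline{\mathbf Y}_{LL}(\bar\bv-\bar\bw).
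\]
A state $\bv$ is \emph{non-singular} if $\mathbf J_\bF(\bv)$ is invertible. The grid is \emph{reciprocal} if $\YL=\YL^T$. This property holds for lines with mutual coupling, shunts, constant-impedance loads and transformers with real ratios.

\begin{defn}
A \emph{curtailment} of $\bs$ is a vector $\bx\bs$ with $\bx\in[0,1]^N$. It is an \emph{on/off curtailment} if $\bx\in\{0,1\}^N$. A set is \emph{closed under curtailment} if it contains all curtailments of its elements.
\end{defn}
For example, a Cartesian product of convex sets that contain zero is closed under curtailment.

Let $\bu=\bv/\bw$, and define
\[
\mathbf Z=\diag(\bw)^{-1}\YL^{-1}\diag(\bw)^{-1},\qquad
K_{mj}=Z_{mj}\,\bar s_j\,w_j/\bar w_j .
\]
The matrix $\mathbf Z$ is symmetric in a reciprocal grid. A state without zero entries solves $\bF(\bv)=\bx\bs$ exactly when
\begin{equation}\label{eq:lf}
\bu=\mathbf 1+\mathbf K(\bx/\bar\bu).
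\end{equation}

\subsection{Loading Indices}
We measure an injection by
\[
\lambda(\bs)=\bigl\|\diag(|\bs|)^{1/2}\,\mathbf Z\,\diag(|\bs|)^{1/2}\bigr\|_2,\qquad
\xi(\bs)=\max_m\sum_{j}|Z_{mj}|\,|s_j| ,
\]
where $\|\cdot\|_2$ is the spectral norm. Both indices are positively homogeneous, depend only on $|\bs|$, and are non-decreasing in each $|s_j|$. The index $\xi$ comes from \cite{Explicit,Multi}. In a lossless inductive grid without shunts, $1/\lambda$ is the generalized short-circuit ratio of \cite{gSCR} for the ratings $|s_j|$. The following lemma is the standard contraction argument. We include its proof for completeness.

\begin{lem}\label{lem:unique}
Let $\alpha>0$ and $\min\{\lambda(\bs),\xi(\bs)\}<\alpha^2$. Then $\bs$ has at most one load-flow solution with $|u_j|\ge\alpha$ for all $j$, and such a solution is non-singular.
\end{lem}

\subsection{Theoretical Foundations}\label{sec:found}
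The next three theorems deduce the hypothesis of Lemma~\ref{lem:unique} from voltage limits. All proofs are given in the Appendix.

\begin{thm}\label{thm:main}
There are absolute constants $C>0$ and $\delta_0\in(0,\frac12]$, with $C\sqrt{\delta_0}<\frac14$, for which the following holds. Let $0\le\delta\le\delta_0$, and assume that
\begin{enumerate}
\item the grid is reciprocal;
\item every curtailment of $\bs$ has a load-flow solution with $1-\delta\le|u_j|\le1+\delta$ for all $j$.
\end{enumerate}
Then
\[
\lambda(\bs)\le C\sqrt\delta .
\]
In particular, each curtailment of $\bs$ has exactly one solution with $|u_j|\ge\frac12$ for all $j$, and this solution is non-singular.
\end{thm}

The reason is as follows. To first order, an injection can preserve the voltage magnitudes by rotating the phasors. Reciprocity forces such a rotation to lower the magnitudes at second order, on average over the participating nodes. A comparison of half and full injection detects this effect. Independent curtailment lets us repeat the comparison on every subset of nodes, and the resulting averages control the spectral norm. The angles and the index $\xi$ can nevertheless be arbitrarily large (Section~\ref{sec:ex4}).

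The value of $\delta_0$ that the proof would give is far below the limits used in practice. The next two theorems reach those limits under an additional assumption.

\begin{thm}\label{thm:angle}
Let $0<\alpha<1<\beta$ and $0<\theta<\pi/2$. In an arbitrary grid, assume that every on/off curtailment of $\bs$ has a load-flow solution with $\alpha\le|u_j|\le\beta$ and $|\arg u_j|\le\theta$ for all $j$. Then
\begin{equation}\label{eq:B1}
\xi(\bs)\le B_1\triangleq\frac{\beta\,(\beta-\alpha+\beta\theta+\alpha\sin\theta)}{1-\sin\theta}.
\end{equation}
\end{thm}

By a \emph{feeder} we mean a single-phase radial grid with slack voltage $1$, without shunts or transformers, whose line impedances $z_e\neq0$ satisfy $\re z_e\ge0$ and $\im z_e\ge0$. Let $\mathcal P_j$ be the set of lines between the slack bus and node $j$. We say that $\bs$ has \emph{mismatch at most} $\varphi\in[0,\pi/2)$ if there are signs $\sigma_j\in\{+1,-1\}$ such that
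\[
\sigma_j\re(z_e\bar s_j)\ge|z_e|\,|s_j|\cos\varphi\qquad\text{for all $j$ and all } e\in\mathcal P_j .
\]
Let $\bs^+$ and $\bs^-$ be the on/off curtailments that retain the nodes with $\sigma_j=+1$ and $\sigma_j=-1$, respectively. Typically these are the generators and the loads.

\begin{thm}\label{thm:radial}
Let $0<\alpha<1<\beta$. In a feeder, assume that
\begin{enumerate}
\item $\bs$ has mismatch at most $\varphi$, where $\alpha^2\cos^2\varphi>\beta^2-1$;
\item $\bs^-$ and each $t\bs^+$, $t\in[0,1]$, have a load-flow solution with $\alpha\le|v_j|\le\beta$ for all $j$.
\end{enumerate}
Then
\begin{equation}\label{eq:B2}
\xi(\bs)\le B_2\triangleq\alpha^2\cos\varphi+\frac{1-\alpha^2}{2\cos\varphi}.
\end{equation}
\end{thm}

Table~\ref{tab} lists cases in which these bounds are below $\alpha^2$, so that Lemma~\ref{lem:unique} applies. A mismatch of $70^\circ$ covers active injections on lines with $X/R\le2.7$. It also covers all power factors of at least $0.91$ on lines with $X/R\le1$.

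\begin{table}[h]
\centering
\caption{Explicit cases of Theorems~\ref{thm:angle} and~\ref{thm:radial} (bounds rounded up)}\label{tab}
\begin{tabular}{cc|cc|cc}
$[\alpha,\beta]$ & $\alpha^2$ & $\theta$ & $B_1$ & $\varphi$ & $B_2$\\\hline
$[0.90,1.10]$ & $0.81$ & $11^\circ$ & $0.793$ & $59^\circ$ & $0.602$\\
$[0.95,1.05]$ & $0.9025$ & $15^\circ$ & $0.880$ & $70^\circ$ & $0.452$
\end{tabular}
\end{table}

\begin{rem}
The closest earlier results are the fixed-point conditions in \cite{Bolo,Yu,Explicit,Multi,Cui} and the non-singularity condition in \cite{NonSing}. They assume that an index of this kind is small, and they deduce properties of solutions. Theorems~\ref{thm:main}--\ref{thm:radial} go in the converse direction. Uniqueness of the practical solution of a radial grid was studied in \cite{Chiang}, and multiple solutions under reverse flow in \cite{Nguyen}. Exact or tight solvability conditions are known for radial grids that have a uniform $R/X$ ratio or are lossless \cite{DMS,JWS}. For recent work on regularity and monotonicity in radial grids, see \cite{Dai,Mester}. We know of no earlier result that obtains non-singularity in general reciprocal grids from a magnitude band whose width is independent of the grid.
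\end{rem}

\begin{rem}
The proofs use several classical tools. The level-set summation for Theorem~\ref{thm:main} is a case of the restricted-type interpolation of Stein and Weiss \cite{SW}. The use of a quadratic relation to pass from exponent $2$ to exponent $4$ recalls Cotlar's treatment of the Hilbert transform \cite{Cotlar}. Theorem~\ref{thm:angle} adapts the averaging over half-planes in \cite[Lemma~6.3]{Rudin}. Theorem~\ref{thm:radial} starts from a summed form of the branch-flow equations of \cite{BW}.
\end{rem}

\section{The Admissibility Problem and an Exact Criterion}\label{sec:adm}
\subsection{Problem Formulation}
A state is \emph{secured} if $f_\ell(\bv)>0$ for $\ell=1,\dots,L$. The functions $f_\ell$ are continuous. They include $|v_j|^2-(V_j^{\min})^2$ and $(V_j^{\max})^2-|v_j|^2$ for every $j$, and the others may express limits on currents or angles. In this section we set
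\[
\alpha=\min_j V_j^{\min}/|w_j|,\qquad \beta=\max_j V_j^{\max}/|w_j| ,
\]
and we assume that $0<\alpha<1<\beta$. A set $\cS$ is \emph{feasible} if each of its elements has at least one secured load-flow solution.

\begin{defn}[\cite{Source}]
Let $\vin$ be secured and non-singular, and let $\cS$ be a compact set that contains $\bF(\vin)$. The set $\cS$ is \emph{admissible} for $\vin$ if every continuous path in $\bF^{-1}(\cS)$ that starts at $\vin$ consists of secured and non-singular states.
\end{defn}

\subsection{Equivalence with Feasibility}
We consider three settings, one for each theorem of Section~\ref{sec:found}.
\begin{enumerate}[label=(C\arabic*)]
\item The grid is reciprocal, $\alpha\ge1-\delta_0$ and $\beta\le1+\delta_0$.
\item For some $\theta\in(0,\pi/2)$ with $B_1<\alpha^2$, all secured states satisfy $|\arg u_j|\le\theta$ for all $j$.
\item The grid is a feeder, and all elements of $\cS$ have mismatch at most $\varphi$, where $\alpha^2\cos^2\varphi>\beta^2-1$ and $B_2<\alpha^2$.
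\end{enumerate}
Following \cite{Source}, we use the boundary problems below. Here they involve only the security constraints.
\[
\mathbf{[P0(\ell)]}\qquad\text{Find $\bv$ such that}\quad f_\ell(\bv)=0,\quad f_{\ell'}(\bv)\ge0\ \ \forall\ell',\quad \bF(\bv)\in\cS .
\]

\begin{thm}\label{thm:adm}
Let $\cS$ be compact and closed under curtailment, and let one of (C1)--(C3) hold. For any secured and non-singular $\vin$ with $\bF(\vin)\in\cS$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $\cS$ is feasible;
\item $\cS$ is admissible for $\vin$;
\item $\min\{\lambda(\bs),\xi(\bs)\}<\alpha^2$ for all $\bs\in\cS$, and none of the problems P0$(\ell)$ has a solution.
\end{enumerate}
When they hold, each $\bs\in\cS$ has exactly one secured solution. This solution is non-singular and depends continuously on $\bs$.
\end{thm}

For a product set $\cS=\cS_1\times\dots\times\cS_N$ under the hypotheses of Theorem~\ref{thm:adm}, monotonicity of the indices turns (c) into the following test.

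\noindent\rule[0.5ex]{\linewidth}{1pt}
\noindent\textbf{Test}
\begin{enumerate}[label=\textbf{(Step \arabic*)},leftmargin=2cm]
\item Let $\hat s_j=\max\{|s|:s\in\cS_j\}$. If $\min\{\lambda(\hat\bs),\xi(\hat\bs)\}\ge\alpha^2$, then $\cS$ is not admissible.
\item Otherwise, $\cS$ is admissible if and only if no problem P0$(\ell)$ has a solution.
\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1pt}

Step~1 replaces the $4N^2$ convex problems that \cite{Source} solves for each trial value of its auxiliary current bounds, and a failure of this step is conclusive. Step~2 remains non-convex. If the $\cS_j$ are convex polygons and the $f_\ell$ are polynomials, the full moment hierarchy detects each unsolvable P0$(\ell)$ at some finite order, by Putinar's theorem \cite{Putinar}. We do not bound this order, and we do not claim polynomial running time.

\begin{rem}
Current limits can supply the angle bound in (C2). Consider a single-phase grid with slack voltage $1$ and without shunts or transformers. If each node is joined to the slack bus by a path with $\sum_e|z_e|I_e^{\max}\le\sin\theta$, then secured states satisfy $|v_j-1|\le\sin\theta$, and hence $|\arg v_j|\le\theta$. A path sum of at most $0.19$ suffices for $\pm10\%$, and one of at most $0.25$ for $\pm5\%$.
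\end{rem}

\begin{rem}
Fixed loads make $\cS$ fail to be closed under curtailment. The equivalence still holds for a compact convex $\cS$ if each of its elements satisfies the hypotheses of Theorem~\ref{thm:angle} or~\ref{thm:radial} for some emergency band $[\alpha',\beta']$, with $\alpha'\le\alpha$ and with the resulting bound below $\alpha'^2$. The proof is the same, with a single segment in the last part.
\end{rem}

\section{Examples}\label{sec:examples}
The following four examples mark the limits of the results.

\subsection{Example 1: The Width of the Band and the Exponent}\label{sec:ex1}
For the line in \eqref{eq:line}, $|v_+(t)|^2=t/3+\re v_+(t)$ is concave in $t$, with end values $1$ and $5/6$. By \eqref{eq:lf}, $1/v_+(t)$ lies on the line $1-z\mathbb R$, whose distance from the origin is $\sqrt{21}/5$. Hence
\[
0.912<\sqrt{5/6}\le|v_+(t)|\le5/\sqrt{21}<1.092 .
\]
The state $v_+(1)$ is singular, because two branches merge there. Thus $\delta_0$ cannot be as large as $0.092$. The mismatch is $\arccos(2/5)<67^\circ$, so the value $59^\circ$ in Table~\ref{tab} cannot be raised to $67^\circ$.

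Next, take $z=\jmath$ and an active injection $p$. The high-voltage solution satisfies $p^2=|v|^2(1-|v|^2)$, and $|v|$ decreases with $p$. It reaches $1-\delta$ at $\lambda=p=(1-\delta)\sqrt{2\delta-\delta^2}$. The order $\sqrt\delta$ in Theorem~\ref{thm:main} is therefore optimal.

\subsection{Example 2: Curtailment Must Be Independent}\label{sec:ex2}
Let $0<\epsilon<\frac12$. Consider a three-phase line with $\bw=(1,e^{-2\pi\jmath/3},e^{2\pi\jmath/3})^T$ and $\YL^{-1}=r\mathbf I+r_n\mathbf 1\mathbf 1^T$. Choose the phase resistance $r=\epsilon(1-\epsilon)$, and choose the neutral resistance $r_n>0$ so that $r(r+3r_n)=(1-\epsilon)^4$.

The balanced load $\bs=-t\mathbf 1$, $t\in[0,1]$, has the solution $\bv=\nu\bw$ with $\nu(1-\nu)=rt$ and $\nu\in[1-\epsilon,1]$. The magnitudes move by at most $\epsilon$, and the angles do not move. At $t=1$, a vector $\mathbf d$ is in the kernel of the Jacobian if $\nu^2\mathbf d=\YL^{-1}(\bar\bw\,\bar{\mathbf d})$. Since $\YL^{-1}\bar\bw=r\bar\bw$ and $\YL^{-1}\mathbf 1=(r+3r_n)\mathbf 1$, the non-zero vector $\mathbf d=\nu^2\mathbf 1+r\bar\bw$ satisfies this equation. Under proportional curtailment alone, no band of positive width excludes singularity.

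\subsection{Example 3: Reciprocity Is Needed}
Let $0<\epsilon\le\frac14$, $\eta=N^{-3/4}$ and $\bw=\bs=\mathbf 1$. Let $\YL^{-1}$ have the entries $\jmath\eta$ below the diagonal, $\epsilon$ in the last column, and zero elsewhere. This matrix is invertible, and \eqref{eq:lf} becomes
\[
u_1=1+\epsilon x_N/\bar u_N,\qquad u_{m+1}=u_m\bigl(1+\jmath\eta x_m/|u_m|^2\bigr).
\]
If $|u_1-1|\le2\epsilon$, the recursion gives $|u_1|\le|u_m|\le|u_1|+O(N^{-1/2})$. The map $u_1\mapsto1+\epsilon x_N/\bar u_N$ therefore sends this disc into itself. By Brouwer's theorem, for large $N$ every curtailment has a solution with all magnitudes within $3\epsilon$ of $1$.

Now let $\bx=\mathbf 1$ and $|u_1|=r$, with $|r-1|\le\epsilon/2$. The recursion gives $u_N=(u_1/r)\rho(r)e^{\jmath\Theta(r)}$, where $\rho$ and $\Theta$ are continuous, $\rho(r)=r+o(1)$ and $\Theta(r)=N^{1/4}r^{-2}+o(1)$ uniformly. A solution with $|u_1|=r$ exists exactly when
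\[
\bigl|r-\epsilon e^{\jmath\Theta(r)}/\rho(r)\bigr|=1 .
\]
The left side is below $1$ when $\Theta(r)$ is an even multiple of $\pi$, and above $1$ when it is an odd multiple. Hence the number of solutions inside the band tends to infinity with $N$.

\subsection{Example 4: Magnitude Limits Do Not Bound the Angles}\label{sec:ex4}
Consider a lossless path whose $k$th line has reactance $\Lambda^k$, with active injections $s_k=\eta\Lambda^{-k}$ and $\eta=N^{-3/4}$. As $\Lambda\to\infty$, $K_{mj}$ tends to $\jmath\eta$ for $j\le m$ and to zero otherwise. The limiting equations are
\[
u_{m-1}=u_m\bigl(1-\jmath\eta x_m/|u_m|^2\bigr),\qquad u_0=1 .
\]
For large $N$, take the high-voltage root at each step. This gives a solution that is continuous in $\bx$, with $|u_m|=1-O(N^{-1/2})$ and with angle $\eta\sum_mx_m+o(1)$ at the last node. Its Jacobian is block triangular and invertible. By the implicit function theorem and compactness of $[0,1]^N$, nearby solutions exist for all $\bx$ when $\Lambda$ is large.

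Thus, for any $\delta>0$, there are feeders that satisfy both assumptions of Theorem~\ref{thm:main} while $\xi\approx N^{1/4}$ is arbitrarily large. Conditions that require a small $\xi$, or phasors close to $\bw$, cannot yield that theorem.

\section{Conclusions}
We have shown that feasibility and admissibility coincide for independently curtailable injections, in every reciprocal grid whose voltage band is narrower than an absolute constant. They also coincide for the bands $\pm5\%$ and $\pm10\%$, under explicit restrictions on the voltage angles or, in feeders, on the mismatch. In these settings, a feasible uncertainty set has no singular or multiple secured solutions, and the injections determine the secured state. We have not found the best value of $\delta_0$. It is positive and below $9.2\%$, and it remains open whether it reaches $5\%$.

\section*{Appendix}
\setcounter{subsection}{0}
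\subsection{Proof of Lemma~\ref{lem:unique}}
\begin{proof}
If $\bu$ and $\bu'$ are two such solutions, then by \eqref{eq:lf} their difference satisfies
\[
\bh=-\mathbf K\bigl(\bar\bh/(\bar\bu\,\bar\bu')\bigr).
\]
Differentiating $\bF$ shows that the same equation, with $\bu'=\bu$, holds when $\bw\bh$ is in the kernel of $\mathbf J_\bF(\bv)$. It suffices to show that $\bh=0$.

We have $\|\bh\|_\infty\le\xi\alpha^{-2}\|\bh\|_\infty$, which settles the case $\xi<\alpha^2$. We also have $\||\bs|^{1/2}\bh\|_2\le\lambda\alpha^{-2}\||\bs|^{1/2}\bh\|_2$. If $\lambda<\alpha^2$, then $\bh$ vanishes wherever $s_j\ne0$, and the displayed equation gives $\bh=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We may assume that $\bs\neq0$, and we discard the nodes with $s_j=0$. We regard vectors as functions on the remaining nodes and write
\[
\mu(A)=\sum_{j\in A}|s_j|,\qquad \int f=\sum_j|s_j|f_j,\qquad \|f\|^2=\int|f|^2,\qquad (Tf)_m=\sum_jZ_{mj}|s_j|f_j .
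\]
The operator norm of $T$ is $\lambda=\lambda(\bs)$, and reciprocity gives
\begin{equation}\label{eq:sym}
\int g\,Tf=\int f\,Tg .
\end{equation}
Put $\omega_j=\bar s_jw_j/(|s_j|\bar w_j)$, so that $|\omega_j|=1$. By assumption, for each $x$ with values in $[0,1]$ there is a $u$ such that
\begin{equation}\label{eq:H}
u=1+T(x\omega/\bar u),\qquad \bigl||u|-1\bigr|\le\delta .
\end{equation}
Every curtailment of $\bs$ inherits the assumption. The symbols $\lesssim$ and $O(\cdot)$ hide only absolute constants. In Steps~1--4 we assume that $\delta\le\frac12$ and $\lambda\le\frac14$. Step~5 removes the restriction on $\lambda$.

\smallskip\emph{Step 1: pointwise bounds on the linear response.}
Let $A$ be a set of nodes with indicator $1_A$, and let $0\le x\le1_A$. Put
\[
a=T(x\omega),\qquad Q=\lambda\|xa\| .
\]
For $\tau\in(0,1]$, choose any solution $u_\tau$ of \eqref{eq:H} for the factors $\tau x$. Define
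\begin{equation}\label{eq:e}
e_\tau\triangleq u_\tau-1-\tau a=\tau\,T\bigl(x\omega(1/\bar u_\tau-1)\bigr).
\end{equation}
Since $|1/\bar u_\tau-1|\le2|u_\tau-1|$, we have $\|e_\tau\|\le2\tau\lambda(\tau\|xa\|+\|e_\tau\|)$. As $2\tau\lambda\le\frac12$, this gives $\|e_\tau\|\le4\tau^2Q$. Hence $R_\tau\triangleq|e_\tau|+|e_{\tau/2}|$ satisfies
\begin{equation}\label{eq:R}
\|R_\tau\|\le5\tau^2Q .
\end{equation}
At a fixed node, write $\zeta=\tau a$ and $\varepsilon=\delta+R_\tau$. Both $|1+\zeta|$ and $|1+\zeta/2|$ are within $\varepsilon$ of $1$. The numbers $p=|1+\zeta|^2-1$ and $q=|1+\zeta/2|^2-1$ thus have modulus at most $2\varepsilon+\varepsilon^2$, and
\[
|\zeta|^2=2p-4q,\qquad \re\zeta=2q-p/2 .
\]
The first identity gives $|\zeta|\lesssim\sqrt\varepsilon+\varepsilon$. Moreover $|\re\zeta|\lesssim\varepsilon$, by the second identity if $\varepsilon\le1$ and by the bound on $|\zeta|$ otherwise. At every node, therefore,
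\begin{equation}\label{eq:pt}
\tau|a|\lesssim\sqrt\delta+\sqrt{R_\tau}+R_\tau,\qquad |\re a|\lesssim\delta+R_1 .
\end{equation}

\smallskip\emph{Step 2: from subsets to the operator norm.}
Suppose that the nodes are divided into $n$ classes, and that $P\ge0$ satisfies
\begin{equation}\label{eq:P}
\lambda\|x\,T(x\omega)\|\le P^2\mu(A)^{1/2}\quad\text{whenever $A$ lies in one class and $0\le x\le1_A$.}
\end{equation}
We claim that
\begin{equation}\label{eq:interp}
\lambda\lesssim n(\sqrt\delta+P).
\end{equation}
Take $A$ and $x$ as in \eqref{eq:P}, and let $E$ be any non-empty set of nodes. By \eqref{eq:R}, \eqref{eq:pt} and H\"older's inequality,
\[
\int_E|a|\lesssim\frac{\sqrt\delta\,\mu(E)}{\tau}+Q^{1/2}\mu(E)^{3/4}+\tau Q\,\mu(E)^{1/2}.
\]
Choose $\tau=\min\{1,\mu(E)^{1/4}Q^{-1/2}\}$, with $\tau=1$ if $Q=0$. Then $1/\tau\le1+Q^{1/2}\mu(E)^{-1/4}$, and so
\begin{equation}\label{eq:E}
\int_E|a|\lesssim\sqrt\delta\,\mu(E)+Q^{1/2}\mu(E)^{3/4}\le\sqrt\delta\,\mu(E)+P\mu(A)^{1/4}\mu(E)^{3/4}.
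\end{equation}

Now let $A$ and $E$ be arbitrary, and let $f,g$ be complex functions with $|f|\le1_A$ and $|g|\le1_E$. Split $f/\omega$ by classes, and into the positive and negative parts of its real and imaginary parts. This writes $f$ as a sum of at most $4n$ terms $cx\omega$, where $c$ is a constant of modulus $1$ and $0\le x\le1_{A'}$ for a subset $A'$ of $A$ within one class. If $\mu(E)\le\mu(A)$, then \eqref{eq:E} gives
\begin{equation}\label{eq:rw}
\Bigl|\int g\,Tf\Bigr|\lesssim n(\sqrt\delta+P)\min\bigl\{\mu(A)^{1/4}\mu(E)^{3/4},\ \mu(A)^{3/4}\mu(E)^{1/4}\bigr\}.
\end{equation}
By \eqref{eq:sym} we may exchange $f$ and $g$, so \eqref{eq:rw} also holds if $\mu(E)>\mu(A)$.

Finally, let $\|f\|=\|g\|=1$. For integers $k$ and $l$, set
\[
A_k=\{2^{k-1}<|f|\le2^k\},\quad E_l=\{2^{l-1}<|g|\le2^l\},\quad p_k=4^k\mu(A_k),\quad q_l=4^l\mu(E_l).
\]
Then $\sum_kp_k\le4$ and $\sum_lq_l\le4$. Apply \eqref{eq:rw} to $2^{-k}f1_{A_k}$ and $2^{-l}g1_{E_l}$. After multiplication by $2^{k+l}$, the minimum on the right becomes
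\[
\min\bigl\{2^{(k-l)/2}p_k^{1/4}q_l^{3/4},\ 2^{(l-k)/2}p_k^{3/4}q_l^{1/4}\bigr\}\le2^{-|k-l|/2}(p_k+q_l).
\]
The sum over $k$ and $l$ is $O(1)$. This proves \eqref{eq:interp}.

\smallskip\emph{Step 3: the second-order effect of reciprocity.}
Suppose that $|\omega-1|\le\eta\le1$ at all nodes. With $A$, $x$ and $a$ as in Step~1, we claim that
\begin{equation}\label{eq:energy}
\int x|a|^2\lesssim\bigl(\delta+(\eta+\lambda)\lambda^2\bigr)\mu(A).
\end{equation}
Both $\|a\|$ and $\|Tx\|$ are at most $\lambda\mu(A)^{1/2}$, and hence $\|e_\tau\|\lesssim\lambda^2\mu(A)^{1/2}$. The second difference $D=|u_1|^2-2|u_{1/2}|^2+1$ is $O(\delta)$ at every node. Substituting $u_\tau=1+\tau a+e_\tau$ gives
\[
D=\tfrac12|a|^2+2\re(e_1-2e_{1/2})+O(|a|R_1+R_1^2),
\]
and therefore
\begin{equation}\label{eq:D}
\tfrac12\int x|a|^2+2\re\int x(e_1-2e_{1/2})=O\bigl((\delta+\lambda^3)\mu(A)\bigr).
\end{equation}
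By \eqref{eq:sym} and \eqref{eq:e},
\[
\int xe_\tau=\tau\int x\,(\omega\,Tx)\,(1/\bar u_\tau-1).
\]
We approximate the two factors in parentheses. First, $\omega\,Tx-a=(\omega-1)Tx+T(x(1-\omega))$ has norm at most $2\eta\lambda\mu(A)^{1/2}$. Second, $1/\bar u_\tau-u_\tau=(1-|u_\tau|^2)/\bar u_\tau=O(\delta)$, so $1/\bar u_\tau-1=\tau a+e_\tau+O(\delta)$. The Cauchy--Schwarz inequality now gives
\[
\int xe_\tau=\tau^2\int xa^2+O\bigl((\eta\lambda^2+\lambda^3+\delta\lambda)\mu(A)\bigr).
\]
Up to an error of this size, the left side of \eqref{eq:D} equals
\[
\int x\bigl(\tfrac12|a|^2+\re(a^2)\bigr)=2\int x(\re a)^2-\tfrac12\int x|a|^2 .
\]
By \eqref{eq:R} and \eqref{eq:pt}, $\int x(\re a)^2\lesssim(\delta^2+\lambda^4)\mu(A)$. This proves \eqref{eq:energy}.

\smallskip\emph{Step 4: the estimate for small $\lambda$.}
Keep the assumption of Step~3. Since $\|xa\|^2\le\int x|a|^2$, condition \eqref{eq:P} holds with one class and with $P^4\lesssim\lambda^2(\delta+(\eta+\lambda)\lambda^2)$. By \eqref{eq:interp},
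\[
\lambda\le C_1\bigl(\sqrt\delta+\lambda^{1/2}\delta^{1/4}+(\eta+\lambda)^{1/4}\lambda\bigr),
\]
where $C_1$ is absolute and does not depend on $\eta$. Fix an absolute constant $\eta\in(0,\frac14]$ with $C_1(2\eta)^{1/4}\le\frac12$. If $\lambda\le\eta$, the last term can be absorbed on the left. We obtain
\begin{equation}\label{eq:self}
\lambda\lesssim\sqrt\delta+\lambda^{1/2}\delta^{1/4},
\end{equation}
which implies $\lambda\lesssim\sqrt\delta$. The same conclusion holds if all $\omega_j$ are within $\eta$ of any unit complex number $\omega_*$. Indeed, replacing $(T,\omega)$ by $(\omega_*T,\omega/\omega_*)$ preserves $\lambda$, \eqref{eq:sym} and \eqref{eq:H}.

Now let the phases be arbitrary, still with $\lambda\le\eta$. Divide the nodes into at most $\lceil2\pi/\eta\rceil$ classes, so that the $\omega_j$ of each class lie on an arc of length at most $\eta$. The curtailment that retains one class satisfies the assumptions of the theorem, and its index is at most $\eta$. By the case just proved, the principal submatrix of $T$ on each class has operator norm $O(\sqrt\delta)$. Hence $\|x\,T(x\omega)\|\lesssim\sqrt\delta\,\mu(A)^{1/2}$ whenever $A$ lies in one class and $0\le x\le1_A$.

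Thus \eqref{eq:P} holds for the full operator with $P^2\lesssim\lambda\sqrt\delta$. The number of classes is bounded by an absolute constant, so \eqref{eq:interp} yields \eqref{eq:self} again. We have found an absolute constant $C$ such that
\begin{equation}\label{eq:small}
\lambda\le\eta\quad\Longrightarrow\quad\lambda\le C\sqrt\delta .
\end{equation}

\smallskip\emph{Step 5: scaling.}
Choose $\delta_0\in(0,\frac12]$ with $C\sqrt{\delta_0}<\eta$. If $\lambda(\bs)>\eta$, then the curtailment $(\eta/\lambda(\bs))\bs$ has index exactly $\eta$, which contradicts \eqref{eq:small}. Hence $\lambda(\bs)\le\eta$, and \eqref{eq:small} gives $\lambda(\bs)\le C\sqrt\delta<\frac14$. The last assertion follows from Lemma~\ref{lem:unique} with $\alpha=\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:angle}}
\begin{proof}
Let $\mathcal D$ be the convex hull of $\{u\in\mathbb C:\alpha\le|u|\le\beta,\ |\arg u|\le\theta\}$, and let $H(\psi)=\max_{u\in\mathcal D}\re(e^{-\jmath\psi}u)$. The boundary of $\mathcal D$ consists of an arc, two radial segments and a chord. By Cauchy's formula, the integral of $H$ is the perimeter:
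\[
\int_0^{2\pi}H(\psi)\,d\psi=2\beta\theta+2(\beta-\alpha)+2\alpha\sin\theta .
\]
Fix a node $m$ and an angle $\psi$. For $K_{mj}\ne0$, let $\gamma_j\in(-\pi,\pi]$ be the argument of $e^{-\jmath\psi}K_{mj}$. Retain exactly the nodes in
\[
A_\psi=\{j:K_{mj}\neq0,\ |\gamma_j|<\pi/2-\theta\},
\]
and let $\bu$ be a solution for this curtailment as in the hypothesis. By \eqref{eq:lf},
\[
H(\psi)-\cos\psi\ge\re\bigl(e^{-\jmath\psi}(u_m-1)\bigr)
=\sum_{j\in A_\psi}\frac{|K_{mj}|}{|u_j|}\cos(\gamma_j+\arg u_j)
\ge\frac1\beta\sum_{j\in A_\psi}|K_{mj}|\cos(|\gamma_j|+\theta).
\]
The two outer expressions do not involve $\bu$. Integrate them over $\psi\in[0,2\pi]$. On the right, $|K_{mj}|/\beta$ is multiplied by
\[
2\int_0^{\pi/2-\theta}\cos(\gamma+\theta)\,d\gamma=2(1-\sin\theta).
\]
Since $|K_{mj}|=|Z_{mj}||s_j|$ and $m$ is arbitrary, \eqref{eq:B1} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radial}}
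\begin{proof}
In a feeder, $\bw=\mathbf 1$ and $Z_{mj}=\sum_{e\in\mathcal P_m\cap\mathcal P_j}z_e$. Put $M_{mj}=\sum_{e\in\mathcal P_m\cap\mathcal P_j}|z_e|\ge|Z_{mj}|$. We regard the rows $Z_m$ and $M_m$ as functions on the buses that vanish at the slack bus.

For a function $f$ and a line $e$, let $\Delta_ef$ be the increment of $f$ along $e$ away from the slack bus, and let $\langle f\rangle_e$ be the mean of its two end values. If $f$ vanishes at the slack bus, then for any $g$ and $h$,
\begin{equation}\label{eq:parts}
\sum_jg_jf_jh_j=\sum_e\Bigl(\sum_{j:\,e\in\mathcal P_j}g_j\Bigr)\bigl(\langle f\rangle_e\Delta_eh+\langle h\rangle_e\Delta_ef\bigr).
\end{equation}
This follows by writing $f_jh_j$ as the sum of $\Delta_e(fh)$ over $\mathcal P_j$.

Consider any injection $\bs'$ with a solution such that $|v_j|\ge\alpha$ for all $j$. Let $i_j=\bar s'_j/\bar v_j$ and $I_e=\sum_{j:\,e\in\mathcal P_j}i_j$, so that $\Delta_ev=z_eI_e$. Apply \eqref{eq:parts} with $(g,f,h)=(i,Z_m,\bar v)$ and take twice the real part. Since $2\re(\langle\bar v\rangle_e\Delta_ev)=\Delta_e|v|^2$, we get
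\begin{equation}\label{eq:dist}
|v_m|^2=1+2\re\sum_jZ_{mj}\bar s'_j-W_m,\qquad W_m\triangleq2\sum_e\re\bigl(\langle Z_m\rangle_e\bar z_e\bigr)|I_e|^2 .
\end{equation}
All impedances lie in the closed first quadrant, so $W_m\ge0$.

Next, let $G_e=\sum_{j:\,e\in\mathcal P_j}|s'_j|$ and $b_m=\sum_jM_{mj}|s'_j|$, with $b=0$ at the slack bus. Then $|I_e|\le G_e/\alpha$ and $\Delta_eb=|z_e|G_e$. Applying \eqref{eq:parts} with $(g,f,h)=(|s'|,M_m,b)$ gives
\[
\sum_jM_{mj}|s'_j|b_j=\sum_e\langle M_m\rangle_e|z_e|G_e^2+\tfrac12b_m^2 .
\]
The left side is at most $b_m\|b\|_\infty$. Consequently,
\begin{equation}\label{eq:W}
0\le\alpha^2W_m\le2b_m\|b\|_\infty-b_m^2\le\|b\|_\infty^2 .
\end{equation}

Let $b^\pm=\max_m\sum_jM_{mj}|s_j^\pm|$. First use \eqref{eq:dist} for $\bs^-$, at a node that attains $b^-$. The mismatch condition gives $\alpha^2\le1-2b^-\cos\varphi$. Then use \eqref{eq:dist} and \eqref{eq:W} for $t\bs^+$, at a node that attains $b^+$. This gives
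\[
\beta^2\ge1+2tb^+\cos\varphi-(tb^+)^2/\alpha^2\qquad\text{for all }t\in[0,1].
\]
If $b^+\ge\alpha^2\cos\varphi$, the choice $tb^+=\alpha^2\cos\varphi$ yields $\beta^2\ge1+\alpha^2\cos^2\varphi$, contrary to the first assumption. Thus $b^+<\alpha^2\cos\varphi$. Since $\xi(\bs)\le b^++b^-$, \eqref{eq:B2} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adm}}
\begin{proof}
(a)$\Rightarrow$(c). Let $\bs\in\cS$. All curtailments of $\bs$ belong to $\cS$, so they have secured solutions. Theorem~\ref{thm:main}, \ref{thm:angle} or~\ref{thm:radial} gives $\min\{\lambda(\bs),\xi(\bs)\}<\alpha^2$. A solution $\bv$ of P0$(\ell)$ would satisfy $|u_j|\ge\alpha$ for all $j$ without being secured. Its injection also has a secured solution, which contradicts Lemma~\ref{lem:unique}.

(c)$\Rightarrow$(b). The set of secured states is open. If a path in $\bF^{-1}(\cS)$ from $\vin$ left this set, its first non-secured state would solve some P0$(\ell)$. The path is therefore secured, and it is non-singular by Lemma~\ref{lem:unique}.

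(b)$\Rightarrow$(a). Any $\bs\in\cS$ is joined to $\bF(\vin)$ by two segments in $\cS$ that meet at $\mathbf 0$. It suffices to lift a segment $\bs(t)$, $t\in[0,1]$, starting from a state that has already been reached from $\vin$ within $\bF^{-1}(\cS)$. By (b), every partial lift is secured and non-singular. By the inverse function theorem, such lifts are unique and can be extended locally.

Consider a lift on $[0,t^*)$, where $t^*\le1$. Its graph is connected, and it is open and closed in the semialgebraic set
\[
\{(t,\bv):0\le t<t^*,\ \bF(\bv)=\bs(t),\ \det\mathbf J_\bF(\bv)\ne0\}.
\]
Connected components of semialgebraic sets are semialgebraic, and a bounded continuous semialgebraic function of one variable has one-sided limits \cite[Ch.~2]{BCR}. The lift is secured, hence bounded, so it extends to $t^*$. By (b), its endpoint is secured and non-singular. It follows that the lift extends to all of $[0,1]$, which proves (a).

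Finally, uniqueness and non-singularity of the secured solution follow from (c) and Lemma~\ref{lem:unique}. Near each $\bs\in\cS$, this solution agrees with a local inverse of $\bF$, so it is continuous.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Louca} R. Louca and E. Bitar, ``Robust AC optimal power flow,'' arXiv:1706.09019, 2017.
\bibitem{Lee} D. Lee, K. Turitsyn, D. K. Molzahn, and L. A. Roald, ``Robust AC optimal power flow with robust convex restriction,'' arXiv:2005.04835, 2020.
\bibitem{Vcontrol} C. Wang, J.-Y. Le Boudec, and M. Paolone, ``Controlling the electrical state via uncertain power injections in three-phase distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol.~10, 2019.
\bibitem{Source} C. Wang, E. Stai, and J.-Y. Le Boudec, ``A polynomial-time method for testing admissibility of uncertain power injections in microgrids,'' arXiv:1810.06256, 2018.
\bibitem{Explicit} C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' arXiv:1602.08372, 2016.
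\bibitem{Multi} A. Bernstein, C. Wang, E. Dall'Anese, J.-Y. Le Boudec, and C. Zhao, ``Load-flow in multiphase distribution networks: Existence, uniqueness, non-singularity and linear models,'' arXiv:1702.03310, 2017.
\bibitem{gSCR} W. Dong, H. Xin, D. Wu, and L. Huang, ``Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment,'' \emph{IEEE Trans. Power Syst.}, vol.~34, 2019.
\bibitem{Bolo} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' arXiv:1403.5031, 2014.
\bibitem{Yu} S. Yu, H. D. Nguyen, and K. Turitsyn, ``Simple certificate of solvability of power flow equations for distribution systems,'' in \emph{Proc. IEEE PES General Meeting}, 2015.
\bibitem{Cui} B. Cui and X. A. Sun, ``Solvability of power flow equations through existence and uniqueness of complex fixed point,'' arXiv:1904.08855, 2019.
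\bibitem{NonSing} Z. Wang, B. Cui, and J. Wang, ``A necessary condition for power flow insolvability in power distribution systems with distributed generators,'' arXiv:1707.02675, 2017.
\bibitem{Chiang} H.-D. Chiang and M. E. Baran, ``On the existence and uniqueness of load flow solution for radial distribution power networks,'' \emph{IEEE Trans. Circuits Syst.}, vol.~37, 1990.
\bibitem{Nguyen} H. D. Nguyen and K. Turitsyn, ``Voltage multistability and pulse emergency control for distribution system with power flow reversal,'' \emph{IEEE Trans. Smart Grid}, vol.~6, 2015.
\bibitem{DMS} K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, ``High-voltage solution in radial power networks: Existence, properties and equivalent algorithms,'' arXiv:1706.05290, 2017.
\bibitem{JWS} J. W. Simpson-Porco, ``A theory of solvability for lossless power flow equations, Part II: Conditions for radial networks,'' arXiv:1701.02047, 2017.
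\bibitem{Dai} X. Dai, ``DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition,'' arXiv:2610.41220, 2026.
\bibitem{Mester} M. Mester, ``An exact componentwise voltage-monotonicity threshold for radial distribution networks,'' arXiv:2609.18988, 2026.
\bibitem{SW} E. M. Stein and G. Weiss, ``An extension of a theorem of Marcinkiewicz and some of its applications,'' \emph{J. Math. Mech.}, vol.~8, 1959.
\bibitem{Cotlar} M. Cotlar, ``A unified theory of Hilbert transforms and ergodic theorems,'' \emph{Rev. Mat. Cuyana}, vol.~1, 1955.
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
\bibitem{BW} M. E. Baran and F. F. Wu, ``Optimal sizing of capacitors placed on a radial distribution system,'' \emph{IEEE Trans. Power Del.}, vol.~4, 1989.
\bibitem{Putinar} M. Putinar, ``Positive polynomials on compact semi-algebraic sets,'' \emph{Indiana Univ. Math. J.}, vol.~42, 1993.
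\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}
\end{document}
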